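\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\expect}[1]{\mathop{\mathbb{E}}_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the PAC-Bayes Excess Risk Bound\\ for Implicit Loss Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Implicit Loss Embedding (ILE) framework, a structured predictor is obtained by decoding a vector-valued regressor. Cantelobre, Guedj, P\'erez-Ortiz and Shawe-Taylor bounded the excess risk of such predictors using PAC-Bayes theory for unbounded losses. We give a short, self-contained proof of their theorem. We apply concentration to the conditional regret of the decoded prediction, which is bounded whatever the regressor, and compare this regret with the regression error only on the sample. No Gaussian integral is needed. The resulting bound is stronger: it holds for all priors and posteriors, and the penalty proportional to the dimension disappears.
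\end{abstract}

\section{Introduction}

In structured prediction, the output is a composite object such as a ranking or a set of labels. Suppose that we want to tag a document with a subset of $\ell$ topics. Instead of scoring all $2^\ell$ subsets, we can estimate the probability of each topic by regression and then choose the subset of smallest estimated Hamming loss. The ILE framework of \citet{ciliberto2016,ciliberto2020} extends this recipe to every loss that can be written as an inner product. Two questions arise about the predictors it produces.

\paragraph{Generalization.}
The first is what the training set says about unseen data. PAC-Bayes theory \citep{stw1997,mcallester1999,catoni2007} answers it for randomized predictors, at a price measured by the Kullback-Leibler divergence from a prior.

\paragraph{Consistency.}
The second is whether good regression leads to good predictions. Comparison inequalities answer it by bounding the excess risk of the decoded predictor by a population regression error.

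The main theorem of \citet{cantelobre2020}, their \emph{augmented linear regression excess risk bound}, addresses both questions. It controls the excess risk by an \emph{empirical} regression error, and their learning algorithms are derived from it. We restate it as Theorem~\ref{thm:source}.

\paragraph{Prior work.}
The original proof begins with a comparison inequality, which replaces the excess risk by the risk of an unbounded regression loss. It then adapts a theorem of \citet{haddouche2020} on losses whose range depends on the hypothesis. The proof of that theorem combines a change of measure, an exponential inequality for self-bounding functions, and an estimate of an $N$-dimensional Gaussian integral. We know of no other proof of Theorem~\ref{thm:source} in the literature. The later PAC-Bayes bound of \citet{boll2023} concerns a different question, generalization from a single large structured example.

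Our tools are known, although we prove what we use. The pointwise comparison in Proposition~\ref{prop:regret} underlies the inequalities of \citet{ciliberto2016,ciliberto2020}; see also \citet[Lemma A.4]{nowak2019}. The exponential moment bound for non-negative variables is classical \citep[see][]{maurer2003}, and its PAC-Bayes form appears in \citet[Appendix E]{rivasplata2020}. Concentrating a bounded loss and dominating it afterwards by a surrogate is a familiar device for margin bounds \citep{bartlett2002}, including in structured prediction \citep{mcallester2007}. What we add is the observation that this device, applied to the conditional regret, gives the whole theorem.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorem~\ref{thm:source} from the inequalities of Cauchy-Schwarz, Markov and Jensen and two elementary bounds on the exponential.
\item The same proof gives Theorem~\ref{thm:main}, which has a smaller penalty and needs no linear model, no Gaussian distributions and no condition on the dimension.
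\item We show that a penalty growing with the dimension cannot be avoided when one first passes to the regression risk.
\end{itemize}

Section~\ref{sec:ile} sets up the problem. Section~\ref{sec:analysis} states and proves the bounds. Section~\ref{sec:discussion}, on which the proof does not depend, compares the two approaches.

\section{Structured prediction with Implicit Loss Embeddings}\label{sec:ile}

We work in the setting of \citet{cantelobre2020} and mostly keep their notation.

\subsection{Learning problem}
Let $\mathcal X$ be a measurable input space, and let $\mathcal Y$ and $\mathcal Z$ be finite sets of labels and outputs. The sample $S=(x_i,y_i)_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. We write $\mathbb E_x$ for expectation under the marginal of $\rho$ on $\mathcal X$. Given a loss $\Delta:\mathcal Z\times\mathcal Y\to\mathbb R$, the risk of a measurable predictor $f:\mathcal X\to\mathcal Z$ is
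\[
\mathcal E(f)=\expect{(x,y)\sim\rho}\Delta(f(x),y).
\]

\subsection{Embedding and decoding}
An ILE of $\Delta$ consists of a Hilbert space $\mathcal H$, here finite-dimensional, and maps $\psi:\mathcal Z\to\mathcal H$ and $\varphi:\mathcal Y\to\mathcal H$ with $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$. Set
\[
c_\Delta=\sup_{z\in\mathcal Z}\norm{\psi(z)},\qquad
g^*(x)=\mathbb E[\varphi(y)\mid x],\qquad
\norm{g^*}=\sup_{x\in\mathcal X}\norm{g^*(x)}.
\]
We assume $c_\Delta>0$, since otherwise every risk is zero. A regressor $g:\mathcal X\to\mathcal H$ is decoded into the predictor
\begin{equation}\label{eq:decode}
f(x)\in\arg\min_{z\in\mathcal Z}\langle\psi(z),g(x)\rangle,
\end{equation}
with ties broken by any fixed measurable rule. Let $f^*$ be the decoding of $g^*$. Conditioning on $x$ gives, for every predictor $f$,
\begin{equation}\label{eq:risk}
\mathcal E(f)=\mathbb E_x\langle\psi(f(x)),g^*(x)\rangle .
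\end{equation}
Since $f^*$ minimizes the integrand at every $x$, it minimizes $\mathcal E$. Thus $\mathcal E(f)-\mathcal E(f^*)$ is the excess risk of $f$.

\section{PAC-Bayes analysis of the excess risk}\label{sec:analysis}

We first state the original bound and our strengthening of it, and then prove both.

\paragraph{Notation.}
Priors $\mathcal P$ and posteriors $\mathcal Q$ are probability distributions on a measurable space $\mathcal G$ of regressors for which $(g,x)\mapsto g(x)$ is measurable. A prior does not depend on $S$. Under an expectation over $g$, the letter $f$ denotes the decoding of $g$. The Kullback-Leibler divergence is $\mathcal K(\mathcal Q,\mathcal P)=\mathbb E_{\mathcal Q}\log\frac{d\mathcal Q}{d\mathcal P}$ if $\mathcal Q\ll\mathcal P$, and $+\infty$ otherwise. The empirical regression error is
\[
R_m(g)=\frac1m\sum_{i=1}^m\norm{g^*(x_i)-g(x_i)}.
\]
In the \emph{linear model}, $g=h\circ X$, where $X:\mathcal X\to\mathcal F$ is a feature map with $\kappa=\sup_x\norm{X(x)}$ and $h:\mathcal F\to\mathcal H$ is linear. We identify $h$ with a vector of $\mathbb R^N$, where $N=\dim(\mathcal H\otimes\mathcal F)$.

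\subsection{Excess risk bounds}

\begin{theorem}[\citealp{cantelobre2020}]\label{thm:source}
Consider the linear model with $N\geq6$. Fix $\alpha>0$ and $t,\delta\in(0,1)$, and put $F(t)=(1-t)/t$ and $\mathcal P=\mathcal N(0,t\,m^{1-2\alpha}\kappa^{-2}I_N)$. With probability at least $1-\delta$ over $S$, every posterior $\mathcal Q=\mathcal N(W,\sigma'^2I_N)$ satisfies
\begin{equation}\label{eq:source}
\expect{g\sim\mathcal Q}\mathcal E(f)-\mathcal E(f^*)\leq 2c_\Delta\left[\expect{g\sim\mathcal Q}R_m(g)+\frac{\mathcal K(\mathcal Q,\mathcal P)+\log\frac2\delta}{m^\alpha}+\varepsilon\right],
\end{equation}
where
\[
\varepsilon=\frac{\norm{g^*}^2}{2m^{1-\alpha}}\left(1+\frac1{F(t)}\right)
+\frac N{m^\alpha}\left[\log\left(1+\frac{\norm{g^*}}{\sqrt{2F(t)m^{1-2\alpha}}}\right)+\log\frac1{\sqrt{1-t}}\right].
\]
\end{theorem}

\begin{theorem}[Excess risk bound for arbitrary priors]\label{thm:main}
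Fix any prior $\mathcal P$ on $\mathcal G$, any $\lambda>0$ and any $\delta\in(0,1)$, and put $v=\mathbb E_x\norm{g^*(x)}^2$. With probability at least $1-\delta$ over $S$, every posterior $\mathcal Q$ satisfies
\begin{equation}\label{eq:main}
\expect{g\sim\mathcal Q}\mathcal E(f)-\mathcal E(f^*)\leq 2c_\Delta\left[\expect{g\sim\mathcal Q}R_m(g)+\frac{\mathcal K(\mathcal Q,\mathcal P)+\log\frac1\delta}{\lambda}+\frac{\lambda v}{2m}\right].
\end{equation}
\end{theorem}

\subsection{Conditional regret}

The proof studies the normalized conditional regret of $g$ at $x$,
\[
r(g,x)=\frac{\langle\psi(f(x))-\psi(f^*(x)),\,g^*(x)\rangle}{2c_\Delta}.
\]
It has two upper bounds. The first does not involve $g$ and gives concentration. The second is used only at the sample points.

\begin{prop}[Two bounds on the regret]\label{prop:regret}
For all $g$ and $x$,
\[
\text{(a)}\quad 0\leq r(g,x)\leq\norm{g^*(x)},
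\qquad\qquad
\text{(b)}\quad r(g,x)\leq\norm{g^*(x)-g(x)}.
\]
\end{prop}

\begin{proof}
The vector $u=\big(\psi(f(x))-\psi(f^*(x))\big)/(2c_\Delta)$ has norm at most $1$. By \eqref{eq:decode}, applied to $g$ and to $g^*$, we have $\langle u,g(x)\rangle\leq0\leq\langle u,g^*(x)\rangle$. Hence
\[
0\leq r(g,x)=\langle u,g^*(x)\rangle\leq\langle u,g^*(x)-g(x)\rangle .
\]
Apply the Cauchy-Schwarz inequality to each of these two inner products.
\end{proof}

\subsection{Proof of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L(g)=\mathbb E_x\,r(g,x)$ and $L_m(g)=\frac1m\sum_{i=1}^m r(g,x_i)$. Recall that $e^{-s}\leq1-s+s^2/2$ for $s\geq0$, and that $1+s\leq e^s$ for all real $s$. For fixed $g$, independence and Proposition~\ref{prop:regret}(a) therefore give
\[
\mathbb E_S\,e^{-\lambda L_m(g)}
=\left(\mathbb E_x\,e^{-\lambda r(g,x)/m}\right)^m
\leq\left(1-\frac{\lambda L(g)}m+\frac{\lambda^2v}{2m^2}\right)^m
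\leq e^{-\lambda L(g)+\lambda^2v/(2m)}.
\]
In other words, $D(g)=\lambda L(g)-\lambda L_m(g)-\lambda^2v/(2m)$ satisfies $\mathbb E_S\,e^{D(g)}\leq1$. Average over $g\sim\mathcal P$ and exchange the expectations. By Markov's inequality, with probability at least $1-\delta$ the sample satisfies $\mathbb E_{\mathcal P}\,e^{D}\leq1/\delta$.

Fix such a sample. Let $\mathcal Q$ be any posterior with $\mathcal K(\mathcal Q,\mathcal P)<\infty$, the other case being trivial, and let $q=d\mathcal Q/d\mathcal P$. The function $D$ is bounded by Proposition~\ref{prop:regret}(a), and $q>0$ holds $\mathcal Q$-almost surely. Jensen's inequality gives
\[
\mathbb E_{\mathcal Q}D-\mathcal K(\mathcal Q,\mathcal P)
=\mathbb E_{\mathcal Q}\log\frac{e^{D}}{q}
\leq\log\mathbb E_{\mathcal Q}\frac{e^{D}}{q}
\leq\log\mathbb E_{\mathcal P}\,e^{D}
\leq\log\frac1\delta ,
\]
that is,
\[
\mathbb E_{\mathcal Q}L\leq\mathbb E_{\mathcal Q}L_m+\frac{\mathcal K(\mathcal Q,\mathcal P)+\log\frac1\delta}{\lambda}+\frac{\lambda v}{2m}.
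\]
Finally, $2c_\Delta L(g)=\mathcal E(f)-\mathcal E(f^*)$ by \eqref{eq:risk}, and $L_m(g)\leq R_m(g)$ by Proposition~\ref{prop:regret}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Take $\lambda=m^\alpha$ in \eqref{eq:main}. We have $\log\frac1\delta\leq\log\frac2\delta$ and, since every term of $\varepsilon$ is non-negative,
\[
\frac{\lambda v}{2m}\leq\frac{\norm{g^*}^2}{2m^{1-\alpha}}\leq\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}[Infinite spaces]
The proof is unchanged for infinite $\mathcal Y$ and $\mathcal Z$ and separable $\mathcal H$, provided that $\psi$ and $\varphi$ are measurable, $c_\Delta$ and $\mathbb E\norm{\varphi(y)}^2$ are finite, and a measurable decoding rule exists.
\end{remark}

\section{Discussion}\label{sec:discussion}

We now identify the work that the new proof avoids, and examine the terms of the penalty.

\subsection{Comparison with the regression approach}
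\citet{cantelobre2020} start from $\mathcal E(f)-\mathcal E(f^*)\leq2c_\Delta R(g)$, where $R(g)=\mathbb E_x\norm{g^*(x)-g(x)}$. This is Proposition~\ref{prop:regret}(b) integrated over $x$. They must then compare $R$ with $R_m$, for a loss whose range bound $\kappa\norm h_F+\norm{g^*}$ grows with the Frobenius norm of $h$. The change of measure leaves them with the integral
\[
\expect{h\sim\mathcal P}\exp\left(\frac{(\kappa\norm h_F+\norm{g^*})^2}{2m^{1-2\alpha}}\right).
\]
Its estimation by \citet{haddouche2020} accounts for the Gaussian prior, the conditions $t<1$ and $N\geq6$, and the form of $\varepsilon$. That argument can be shortened, for instance by using Hoeffding's lemma instead of self-bounding functions. It still needs a counterpart of each of our steps, followed by an integral of this kind. In our proof the moment bound is the same for every $g$, so there is nothing to integrate.

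\subsection{Dependence on the dimension}
The following example shows that the difference between the two approaches is not caused by loose estimates.

\begin{example}[A rare input]\label{ex:rare}
Let $\mathcal X=\mathcal Y=\{0,1\}$, with $y=x$ and $x=1$ with probability $p=1/(2m)$. Let $\mathcal Z=\{1,2\}$ and $\mathcal H=\mathbb R^N$, with $N\geq6$ and canonical basis $(e_j)$. Put $\psi(z)=e_z$ and $\varphi(y)=Mye_1$ for some $M\geq0$. Then $c_\Delta=1$, $g^*(x)=Mxe_1$, $v=pM^2$ and $\mathcal E(f^*)=0$. Use the feature map $X(x)=\kappa x\in\mathbb R$, let $\mathcal Q=\mathcal P$ be the prior of Theorem~\ref{thm:source}, and take $\delta=1/e$.

With probability $(1-p)^m\geq1/2>\delta$, all the $x_i$ are zero. In that case $\mathbb E_{\mathcal Q}R_m$ and $\mathcal K(\mathcal Q,\mathcal P)$ both vanish, so a valid bound must rely on its remaining terms. Under $\mathcal Q$, the vector $g(1)$ has law $\mathcal N(0,t\,m^{1-2\alpha}I_N)$.
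\end{example}

Take $M=0$. Since $\norm w\geq N^{-1/2}\sum_j|w_j|$ on $\mathbb R^N$,
\[
\mathbb E_{\mathcal Q}R=p\,\mathbb E_{\mathcal Q}\norm{g(1)}\geq p\sqrt{2Nt\,m^{1-2\alpha}/\pi}.
\]
So if the bracket in \eqref{eq:source} is to bound $\mathbb E_{\mathcal Q}R$, any replacement for $\varepsilon$ must grow with $N$. In particular, Theorem~\ref{thm:main} cannot be proved by bounding $\mathbb E_{\mathcal Q}R$ by the bracket in \eqref{eq:main}. The explicit dependence on $N$ thus comes from passing through the regression risk. The dimension can still influence \eqref{eq:main} through $c_\Delta$, $v$, the divergence and the empirical error.

\subsection{Dependence on $g^*$}
Now let $M>0$ in Example~\ref{ex:rare}. By symmetry $f(1)=1$ with probability $1/2$ under $\mathcal Q$, so the expected excess risk is $pM/2$. This has two consequences.

First, the last term of \eqref{eq:main} cannot be removed. If it is replaced by $a\lambda v/m$ for a constant $a$, the choice $M=16m/\lambda$ forces $4/\lambda\leq2(1+128a)/\lambda$, that is, $a\geq1/128$.

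Second, the example settles a point of notation. \citet{cantelobre2020} write $\norm{g^*}$ without a subscript in their statement. We have read it as the supremum norm, which is the constant in the regression bound from which they derive it. It cannot in general be read as the Frobenius norm of a matrix representing $g^*$. Indeed, for $\kappa=M$ that norm equals $1$. On the all-zero sample, the right side of \eqref{eq:source} would then be independent of $M$, while the left side is $pM/2$.

Finally, as in the original theorem, the empirical term $R_m$ involves the unknown function $g^*$. For $\lambda=m^\alpha$, the right sides of \eqref{eq:source} and \eqref{eq:main} differ by a quantity that does not depend on $\mathcal Q$. The learning objectives that \citet{cantelobre2020} derive from their bound therefore apply unchanged to the sharper one.

\end{document}
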